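# C-RASP in Slow Motion: Counting Saves No Layers on Stutter-Invariant Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A spoken word remains the same word when its sounds are held longer. Which properties with this invariance can a transformer recognize, and with how many layers? We answer this question for fixed-precision transformers and the equivalent counting logic C-RASP. First, we prove that every stutter-invariant language definable at depth $k\ge2$ is definable at the same depth without counting, and is therefore regular. This holds with arbitrary absolute position encodings, even uncomputable ones, and it also holds for the logic that counts in both directions. Second, we show that neither unlimited chain of thought nor exact real arithmetic inside layers changes the answer. Finally, we compute the exact depth of a stutter-invariant regular language, in polynomial time over any fixed alphabet. The known depth hierarchies for one-way and two-way counting follow as special cases, and the gap between the two kinds of depth turns out to be unbounded.

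## 1 Introduction

Fixed-precision transformers gain power with every layer. Yang, Cadilhac and Chiang (2025) proved this by identifying them with a temporal logic with counting, equivalent to C-RASP, and showing that the language $L_k=a^+b^+a^+\cdots$ of $k$ alternating blocks needs depth $k$. They compared $L_k$ to a sequence of phonemes, each lasting an unknown number of frames.

The languages $L_k$ are *stutter-invariant*: membership does not depend on the lengths of the blocks. They also have formulas of optimal depth that only ever ask whether a count is zero. Is this a coincidence? Counts could plausibly help, since a count taken at a block boundary can serve as a pointer to it. Position encodings could help too, since they let a transformer take fingerprints of where the boundaries lie.

We prove that it is no coincidence. **On stutter-invariant languages, counting and position encodings can be eliminated without adding a layer**, at every depth $k\ge2$ (Theorem 3.7). In particular, for a given alphabet and depth, transformers of all widths and precisions together recognize only finitely many stutter-invariant languages, all regular.

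It follows that **the exact depth of a stutter-invariant regular language is computable** (Theorem 5.1). For a phoneme sequence it is given by a simple cutting procedure (Theorem 5.2), which shows that **looking into the future can save unboundedly many layers**:

| sequence, with each symbol held arbitrarily long | past depth | two-way depth |
|---|---|---|
| $bandit$ | 2 | 2 |
| $banana$ | 5 | 3 |
| $abab\cdots$ of length $m\ge2$ | $m$ | $\lfloor m/2\rfloor+1$ |
| $(\sigma_1\cdots\sigma_s)(\sigma_2\cdots\sigma_s)\cdots(\sigma_{s-1}\sigma_s)$ | at least $s$ | at most 3 |

Three earlier results on these logics are closest to ours. Behle et al. (2009) gave a necessary condition for a regular language to be definable with two-way counting. Yang et al. (2025) adapted their method to obtain depth hierarchies. They also treated periodic and local position information in the one-way case, after adding a neutral letter to $L_k$. Yang et al. (2026) characterized the regular languages in C-RASP. The one-way case of our theorem can be extracted from their work if one assumes regularity, ignores depth and excludes position encodings.

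| | languages | position information | exact depth |
|---|---|---|---|
| Behle et al. (2009) | regular | none | no |
| Yang et al. (2025) | $L_k$ and variants | periodic and local, one-way | **yes** |
| Yang et al. (2026) | regular | none | no |
| This work | all stutter-invariant | arbitrary absolute, one- and two-way | **yes** |

The form of our theorem has precedents. Stutter-invariance removes the "next" operator from linear temporal logic (Peled and Wilke, 1997). A neutral letter removes monadic numerical predicates from several counting-free logics (Barrington et al., 2005; Fijalkow and Paperman, 2017). A recent preprint (arXiv:2612.47198) uses the recurrence of rounded rotations to prove collapse results for rotary encodings on regular languages.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $w[i:j]=w_i\cdots w_j$, and $\operatorname{alph}(w)$ for the set of symbols in $w$. Languages are subsets of $\Sigma^+$, with $\Sigma$ finite.

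### 2.1 Temporal logics with counting

The logic $\mathsf{TL}[\overleftarrow\#]$ has formulas and terms

$$\phi::=Q_\sigma\mid t_1<t_2\mid\neg\phi\mid\phi_1\wedge\phi_2,\qquad t::=\overleftarrow\#[\phi]\mid t_1+t_2\mid1.$$

At position $i$ of $w$, the formula $Q_\sigma$ says that $w_i=\sigma$, and $\overleftarrow\#[\phi]$ is the number of positions $j\le i$ satisfying $\phi$. The logic $\mathsf{TL}[\overleftarrow\#,\overrightarrow\#]$ also has $\overrightarrow\#[\phi]$, which counts positions $j\ge i$. A formula defines the set of strings whose last position satisfies it. Its *depth* is the nesting depth of its counting operators, and a subscript $k$ on a logic bounds the depth.

A *monadic predicate* is an arbitrary set $\Pi\subseteq\mathbb N^2$, with $w,i\models\Pi$ iff $(|w|,i)\in\Pi$. Adding $\mathsf{Mon}$ to the name of a logic allows these as atoms of depth 0.

Let $\mathbf P\phi$ abbreviate $\overleftarrow\#[\phi]\ge1$ and let $\mathbf F\phi$ abbreviate $\overrightarrow\#[\phi]\ge1$. The *counting-free* logics $\mathsf{TL}[\mathbf P]$ and $\mathsf{TL}[\mathbf P,\mathbf F]$ use only the $Q_\sigma$, Boolean connectives and the named operators.

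### 2.2 Transformers

We use the future-masked *fixed-precision transformers* of Yang et al. (2025, App. B.1). Their activations are vectors over a finite set of numbers. Their embedding, query, key, value and feed-forward maps are arbitrary position-wise functions. The sums in the numerator and denominator of attention are exact, and their quotient is rounded. Inputs are preceded by a beginning-of-string symbol, which we leave implicit.

**Theorem 2.1** (Yang et al., 2025, Thm. 3.1). *A language is recognized by a fixed-precision transformer of depth $k$ iff it is definable in $\mathsf{TL}[\overleftarrow\#]_k$.*

A transformer has an *arbitrary position encoding* if its position-wise maps at input position $i\in[n]$ may depend in any way on $(n,i)$. This includes learned and sinusoidal encodings and RoPE, with any angles, provided the resulting embeddings, queries and keys are rounded to fixed precision.

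### 2.3 Stuttering

A *block* is a maximal run of one symbol. The *stutterings* of $w$ are the strings in $\operatorname{st}(w)=w_1^+\cdots w_n^+$. We write $u\approx v$ if $u$ and $v$ have a common stuttering; this relation is a congruence. A language is *stutter-invariant* if it is a union of $\approx$-classes.

Counting-free formulas define stutter-invariant regular languages. Invariance holds because, by induction, each copy of a position satisfies the same formulas as the original.

### 2.4 Types and segments

From here on, definitions and lemmas have a *one-sided* version, for the past-only logics, and a *two-sided* version.

All positions have the same *0-context*. The *$d$-type* of a position is its symbol together with its $d$-context. The *$(d+1)$-context* of position $i$ consists of its $d$-context, the set of $d$-types at positions $\le i$, and, in the two-sided version, the set of $d$-types at positions $\ge i$. There are finitely many $d$-types, and each is defined by a counting-free formula of depth $d$.

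As $i$ increases, the left-hand sets grow and the right-hand sets shrink. So the positions with a given $d$-context form an interval, called a *$d$-segment*, and the order of two segments can be read off their contexts.

Equivalently, the whole string is the only 0-segment, and the $(d+1)$-segments arise by one *round of cutting*. A round cuts each $d$-segment just before the first occurrence in it of each symbol. In the two-sided version it also cuts just after the last occurrence of each symbol. Such factorizations are classical for counting-free logics (Simon, 1975; Weis and Immerman, 2009).

## 3 Eliminating Counting

We retain the outline used by Behle et al. (2009) and Yang et al. (2025): fix more and more of a string, from the outside in, disabling one level of counting at each step. Their arguments use half-planes over a two-symbol alphabet, and the cropping lemmas of Yang et al. require the numerical predicates to be constant on the unfixed part. We need an argument for any alphabet and for predicates that need not be constant, or even periodic, anywhere.

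### 3.1 Intuition and example

Suppose we want to exchange two adjacent blocks without a formula noticing, and we are free to choose all block lengths.

Consider the counter $\overleftarrow\#[Q_a]-\overleftarrow\#[Q_b]$. By lengthening an earlier block of $a$'s, we can push it so far from its threshold that the comparison is constant near the exchange. The counter

$$\overleftarrow\#[Q_a\wedge\mathsf{Even}]-\overleftarrow\#[Q_a\wedge\neg\mathsf{Even}]$$

cannot be pushed in this way. However, if every block has even length, it equals $-1$ at odd positions carrying $a$, and $0$ elsewhere. It then reveals only the current symbol and position.

We show that every counter behaves in one of these two ways. An arbitrary predicate has no period, so we replace "even length" by a supply of *tiles* whose contributions to the counters do not depend on their order.

### 3.2 Shields

To disable $d$ levels of counting, we need $d$ nested reserves of blocks that can be lengthened.

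**Definition 3.1.** Let $d\ge1$ and $\emptyset\ne A\subseteq\Sigma$. A pair of strings $(\lambda,\varrho)$ is

- a *one-sided $d$-shield* for $A$ if $\varrho$ is nonempty and $\lambda=x_1\cdots x_d$, where each $x_j$ contains every symbol of $A_j=A\cup\operatorname{alph}(x_{j+1}\cdots x_d)$;
- a *two-sided $d$-shield* for $A$ if $\lambda=x_1\cdots x_d$ and $\varrho=y_d\cdots y_1$, where $x_j$ and $y_j$ each contain every symbol of $A_j=A\cup\operatorname{alph}(x_{j+1}\cdots x_d\,y_d\cdots y_{j+1})$.

A language $L$ *commutes behind $d$-shields* if $\lambda\sigma\tau\varrho\in L\iff\lambda\tau\sigma\varrho\in L$ whenever $(\lambda,\varrho)$ is a $d$-shield for $\{\sigma,\tau\}$.

**Lemma 3.2.** *Let $L$ be stutter-invariant and commute behind $d$-shields. If $(\lambda,\varrho)$ is a $d$-shield for $A=\operatorname{alph}(z)=\operatorname{alph}(z')$, then $\lambda z\varrho\in L\iff\lambda z'\varrho\in L$.*

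*Proof.* The strings $z$ and $z'$ have stutterings that are permutations of each other. For $p,q\in A^*$ and $\sigma,\tau\in A$, the pair $(\lambda p,q\varrho)$ is a $d$-shield for $\{\sigma,\tau\}$: absorb $p$ into $x_d$, and $q$ into $\varrho$ or $y_d$. So adjacent transpositions between $\lambda$ and $\varrho$ preserve membership. ∎

### 3.3 Recurrence and tiles

A sequence $\xi:\mathbb Z\to\Gamma$ over a finite set $\Gamma$ is *uniformly recurrent* if each of its finite factors occurs in every sufficiently long factor.

Given any strings $\pi_n\in\Gamma^n$ for $n\ge1$, there is a uniformly recurrent $\xi$ each of whose finite factors occurs in some $\pi_n$. Indeed, the sequences with the latter property form a closed shift-invariant set, which is nonempty by compactness. Every such set contains a uniformly recurrent point (Furstenberg, 1981, Ch. 1).

Fix such a $\xi$. A function on $\mathbb Z$ is *local* if, for some radius $r$, its value at $i$ is determined by $\xi[i-r:i+r]$. Local functions take finitely many values. For $f:\mathbb Z\to\mathbb Z$, define the running sum $S_f$ by $S_f(0)=0$ and $S_f(i)-S_f(i-1)=f(i)$.

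**Lemma 3.3** (Dichotomy). *Let $f:\mathbb Z\to\mathbb Z$ be local.*

1. *If $S_f$ is bounded, then $S_f$ is local.*
2. *Otherwise, for all $C$ and $G$, every sufficiently long interval contains an interval of length $G$ on which $|S_f|>C$.*

*Proof.* See Appendix A.1. ∎

Part 1 is a case of the theorem of Gottschalk and Hedlund (1955). A distinction between bounded and unbounded counters also underlies the work of Yang et al. (2026). The next lemma refines the standard construction of finite sums of return times (Furstenberg, 1981).

**Lemma 3.4** (Tiling Lemma). *Let $\mathcal F$ be a finite set of local integer functions, and let $K,R\ge1$. There are positive integers $n_1,\dots,n_R$, with partial sums $N_t=n_1+\dots+n_t$, such that for all $f\in\mathcal F$ and $t\in[R]$:*

- **(T1)** *$S_f\big(\sum_{s\in J}n_s\big)=\sum_{s\in J}S_f(n_s)$ for every $J\subseteq[R]$;*
- **(T2)** *if $S_f$ is bounded, then $S_f(n_t)=0$;*
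- **(T3)** *if $S_f$ is unbounded, then $|S_f(n_t)|>5KN_{t-1}$.*

*Proof.* See Appendix A.2. ∎

Think of $n_t$ as the length of tile $t$, and lay distinct tiles end to end from position 1, in any order. By (T1), the sum of $f$ over tile $t$ is $S_f(n_t)$, whichever tiles precede it.

### 3.4 Swap and segment lemmas

The first lemma says that a shielded exchange can be timed so that a given formula misses it.

**Lemma 3.5** (Swap Lemma). *Let $\phi\in\mathsf{TL}[\overleftarrow\#,\mathsf{Mon}]_{d+1}$, and let $(\lambda,\varrho)$ be a one-sided $d$-shield for $\{\sigma,\tau\}$. There are $\lambda'\in\operatorname{st}(\lambda)$, $\varrho'\in\operatorname{st}(\varrho)$ and $n_1,n_2\ge1$ such that, in the two strings*

$$w=\lambda'\,\sigma^{n_1}\tau^{n_2}\,\varrho',\qquad w'=\lambda'\,\tau^{n_2}\sigma^{n_1}\,\varrho',$$

1. *each subformula of $\phi$ of depth at most $d$ holds at equally many positions between $\lambda'$ and $\varrho'$;*
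2. *each subformula of $\phi$ has the same truth value at each position of $\lambda'$ and $\varrho'$.*

*The same holds for $\mathsf{TL}[\overleftarrow\#,\overrightarrow\#,\mathsf{Mon}]_{d+1}$ and two-sided $d$-shields.*

*Proof.* See Appendix B. ∎

The second says that shielded exchanges erase everything a counting-free formula cannot see.

**Lemma 3.6** (Segment Lemma). *Let $d\ge1$.*

1. *For each $d$-segment $s$ of a string $u$, there is a $d$-shield $(\lambda,\varrho)$ for $\operatorname{alph}(s)$ with $u\approx\lambda s\varrho$.*
2. *Let $L$ be stutter-invariant and commute behind $d$-shields. If $u$ and $v$ have the same set of $d$-types and the same last symbol, then $u\in L\iff v\in L$.*

*Proof.* See Appendix C. ∎

### 3.5 Collapse results

**Theorem 3.7.** *Let $k\ge2$ and let $L$ be stutter-invariant. The following are equivalent:*

- (a) *$L$ is definable in $\mathsf{TL}[\overleftarrow\#,\mathsf{Mon}]_k$.*
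- (b) *$L$ commutes behind one-sided $(k-1)$-shields.*
- (c) *$L$ is definable in $\mathsf{TL}[\mathbf P]_k$.*

*The same equivalence holds for $\mathsf{TL}[\overleftarrow\#,\overrightarrow\#,\mathsf{Mon}]_k$, two-sided $(k-1)$-shields and $\mathsf{TL}[\mathbf P,\mathbf F]_k$.*

*Proof.* (a)⇒(b). Let $\phi$ define $L$, and let $(\lambda,\varrho)$ be a $(k-1)$-shield for $\{\sigma,\tau\}$. Lemma 3.5 gives stutterings of $\lambda\sigma\tau\varrho$ and $\lambda\tau\sigma\varrho$. Their last positions lie in $\varrho'$, so they agree on $\phi$. By stutter-invariance, the original strings are both in $L$ or both outside it.

(b)⇒(c). By Lemma 3.6, membership in $L$ depends only on the last symbol and on which $(k-1)$-types occur. If $\theta$ defines a type, then $\mathbf P\theta$, evaluated at the last position, says that this type occurs. So $L$ is defined by a Boolean combination of such formulas and the $Q_\sigma$, which has depth at most $k$.

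(c)⇒(a) is immediate. ∎

The condition $k\ge2$ is needed. The language $a\Sigma^*$ has depth 1 given a predicate for the first position, whereas a counting-free formula of depth 1 cannot distinguish $aba$ from $baa$.

We can trade the monadic predicates for nonlinear arithmetic. A *real relation* is a subset of $\mathbb R^s$ that is first-order definable, with constants, in $(\mathbb R,<,+,\times,\exp)$.

**Theorem 3.8.** *Theorem 3.7 remains true if (a) disallows monadic predicates but allows arbitrary real relations among counting terms.*

*Proof.* See Appendix D. ∎

## 4 Consequences for Transformers

A transformer uses *chain of thought* if it repeatedly appends a token, determined by its final activation at the last position, until it emits an accepting or rejecting token. In this setting we let the position encoding depend on $i$ only.

A future-masked transformer is *rounded between layers* if its activations lie in a finite set, but each layer is computed exactly from real constants, arithmetic, $\exp$, $\log$, square roots and comparisons.

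**Theorem 4.1.** *Let $k\ge2$ and let $L$ be stutter-invariant. Suppose that $L$ is recognized by one of the following models of depth $k$:*

1. *a fixed-precision transformer with an arbitrary position encoding;*
2. *such a transformer with chain of thought of unbounded length;*
3. *a transformer rounded between layers, without position encoding.*

*Then $L$ is definable in $\mathsf{TL}[\mathbf P]_k$. Hence it is recognized by a depth-$k$ fixed-precision transformer with no position encoding and no chain of thought.*

*Proof.* (1) There are finitely many position-wise maps, so their choice at $(n,i)$ is a color from a finite set $\Gamma$. An ordinary transformer over $\Sigma\times\Gamma$ can carry this color in extra coordinates and select the maps accordingly. Apply Theorem 2.1, and replace each $Q_{(\sigma,\gamma)}$ by $Q_\sigma\wedge\Pi_\gamma$, where $\Pi_\gamma$ tests the color. Theorem 3.7 now applies.

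(2) As in (1), each statement "the next token is $c$" is a formula of depth $k$, whose predicates do not depend on the length. Given a $(k-1)$-shield, apply Lemma 3.5 to the conjunction of these formulas. Every counting term has the same value at the end of $w$ and $w'$. By induction on depth, all subformulas therefore agree along any common continuation. The two inputs generate the same tokens, so $L$ satisfies Theorem 3.7(b).

(3) An attention sum has the form $\sum_hc_h\exp(\mathbf q\cdot\mathbf k(h))\,\mathbf v(h)$, where $c_h$ counts the positions so far with activation $h$. Given the current activation, each possible output of a layer is therefore a real relation among these counts. This yields a formula of depth $k$, and Theorem 3.8 applies.

The final claim follows from Theorem 2.1. ∎

## 5 Exact Depth

Define the *past depth* of a stutter-invariant language as the least $k\ge2$ satisfying the one-sided conditions of Theorem 3.7, or $\infty$ if there is none. Define its *two-way depth* likewise. By the theorem, these numbers are the same with and without monadic predicates.

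**Theorem 5.1.** *Given a DFA with state set $Q$ for a stutter-invariant language, both depths can be computed in time $2^{O(|\Sigma|)}|Q|^{O(1)}$.*

*Proof.* We search for a violation of (b), building the shield from the inside out. Consider a graph on tuples $(p,q,q',A)\in Q^3\times2^\Sigma$. Its *sources* are the tuples $(p,\ p\cdot\sigma\tau,\ p\cdot\tau\sigma,\ \{\sigma,\tau\})$. It has an edge

$$(p,q,q',A)\longrightarrow(\tilde p,\ q\cdot y,\ q'\cdot y,\ \operatorname{alph}(xy))$$

whenever $\tilde p\cdot x=p$ and $A\subseteq\operatorname{alph}(x)$, and in addition $y$ is empty (one-sided) or $A\subseteq\operatorname{alph}(y)$ (two-sided). The edges can be found by reachability in $Q\times2^\Sigma$ and $Q^2\times2^\Sigma$.

A tuple is a *target* if $p$ is initial and $q,q'$ are distinguished by some nonempty string (one-sided) or by the empty string (two-sided). By Definition 3.1, the language fails to commute behind $d$-shields iff some walk of length $d$ leads from a source to a target.

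The depth is thus $\infty$ if some such walk meets a cycle. Otherwise it is 2 plus the greatest length of such a walk, or 2 if there is none. ∎

For single sequences, the answer can be found by hand.

**Theorem 5.2.** *Let $v$ have length at least 2 and no two equal adjacent symbols. The past depth of $\operatorname{st}(v)$ is one more than the number of one-sided rounds needed to cut $v$ into single symbols. The same holds for two-way depth and two-sided rounds.*

*Proof.* Let $d\ge1$. Suppose all $d$-segments of $v$ are single symbols. A string with the same set of $d$-types has the same sequence of segment alphabets, so it lies in $\operatorname{st}(v)$. Conversely, stuttering preserves the set of types. So $\operatorname{st}(v)$ is defined at depth $d+1$ by specifying that set.

Suppose instead that some $d$-segment $s$ contains two different symbols. By Lemma 3.6(1), $v\approx\lambda s\varrho$ for a $d$-shield $(\lambda,\varrho)$. If $\operatorname{st}(v)$ had depth at most $d+1$, then Theorem 3.7 and Lemma 3.2 would put $\lambda ss\varrho$ in $\operatorname{st}(v)$. But this string has more blocks than $v$. ∎

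For example, one-sided cutting takes four rounds on $banana$:

$$b|a|nana,\qquad b|a|n|ana,\qquad b|a|n|a|na,\qquad b|a|n|a|n|a.$$

**Corollary 5.3.** *For $m\ge2$, the language $L_m$ has past depth $m$ and two-way depth $\lfloor m/2\rfloor+1$.*

*Proof.* A one-sided round detaches the first symbol of an alternating string. A two-sided round detaches the first and the last. ∎

This recovers the hierarchies of Yang et al. (2025) for both logics and extends them to arbitrary monadic predicates. In particular, their hierarchy for sinusoidal and rotary encodings holds without periodicity, and with $L_m$ itself as the separating language.

On $L_m$, the future saves about half of the layers. In general it can save almost all of them.

**Corollary 5.4.** *For each $s\ge2$, there is a regular language over $s$ symbols whose two-way depth is at most 3 and whose past depth is finite but at least $s$.*

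*Proof.* Take $\operatorname{st}(v)$ with $v=g_1\cdots g_{s-1}$ and $g_j=\sigma_j\cdots\sigma_s$. The past depth is finite, since each round cuts every piece of length at least 2.

The string $g_j$ contains every symbol that occurs after it. By induction, after $j\le s-2$ one-sided rounds the last piece still contains all of $g_{j+1}\cdots g_{s-1}$. So at least $s-1$ rounds are needed.

The first two-sided round cuts after the first symbol of each $g_j$, which is the last $\sigma_j$ in $v$. Every piece is then a factor of some $\sigma_j\cdots\sigma_s\sigma_j$ with $j<s$, and one more round cuts it into single symbols. ∎

## 6 Limitations

The collapse fails if the logic has an operator $\mathbf Y$ for the previous position. The depth-1 formula

$$\overleftarrow\#[Q_b\wedge\mathbf YQ_a]=\overleftarrow\#[Q_c\wedge\mathbf YQ_a]$$

defines a stutter-invariant language that is not regular. Accordingly, we make no claim about ALiBi, sliding windows or convolutions. We also do not treat precision that grows with the input, or monadic predicates combined with real relations.

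Our results concern recognition at all lengths. The strings produced by Lemma 3.5 can be extremely long, and we report no experiments.

## 7 Conclusion

When the duration of symbols is irrelevant, fixed-precision transformers are equivalent, layer for layer from depth 2 on, to the temporal logic of "has occurred". Counting, absolute position encodings and chain of thought add nothing, and the required depth can be read off an automaton. Access to the previous symbol, in contrast, does add power. It would be interesting to test whether this difference appears in models trained on speech.

## A Recurrence and Tiles

### A.1 Proof of Lemma 3.3 (Dichotomy)

(1) The sums of $f$ over intervals are bounded integers. Choose a nonempty interval $[s,e]$ with maximal sum $m$, and let $r$ be a radius for $f$. Call $s'$ an *anchor* if the factor $\xi[s-r:e+r]$ occurs starting at $s'-r$. For anchors $s'<s''$, the sum of $f$ over $[s',s''+e-s]$ is

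$$S_f(s''-1)-S_f(s'-1)+m\le m.$$

So $S_f(s'-1)$ is nonincreasing along the anchors. A strict decrease would be witnessed by a finite factor of $\xi$. That factor has infinitely many disjoint occurrences, which would make $S_f$ unbounded.

Hence $S_f$ has the same value just before every anchor. Anchors have bounded gaps, so $S_f(i)$ is determined by a bounded neighborhood of $i$ in $\xi$.

(2) Let $B=\max|f|$. The sum of $f$ over some interval exceeds $2(C+BG)$ in absolute value. By locality and uniform recurrence, every sufficiently long interval contains two points, at distance at least $G$ from its ends, where the values of $S_f$ differ by that much. At one of them $|S_f|>C+BG$, so $|S_f|>C$ on the next $G$ positions. ∎

### A.2 Proof of Lemma 3.4 (Tiling Lemma)

By Lemma 3.3(1), there is a common radius $r$ for all $f\in\mathcal F$ and all their bounded running sums. Put $N_0=0$. Given $n_1,\dots,n_{t-1}$, consider the integers $n$ with

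$$\xi[n-r:n+N_{t-1}+r]=\xi[-r:N_{t-1}+r].\tag{1}$$

By uniform recurrence, they meet every interval of some length $G$. Apply Lemma 3.3(2) once for each unbounded $S_f$, in nested intervals. This gives $G$ consecutive positive integers on which all these $|S_f|$ exceed $5KN_{t-1}$. Choose $n_t$ among them satisfying (1). This proves (T3).

If $S_f$ is bounded, then (1) gives $S_f(n_t)=S_f(0)=0$, which is (T2).

For every $f\in\mathcal F$, (1) also gives $S_f(n_t+m)=S_f(n_t)+S_f(m)$ for $0\le m\le N_{t-1}$. Property (T1) follows by repeatedly removing the largest element of $J$. ∎

## B Proof of Lemma 3.5 (Swap Lemma)

We treat both versions together, with $x_j$, $y_j$ and $A_j$ as in Definition 3.1. In the one-sided case, take all $y_j$ to be empty.

### B.1 Parameters

Write each comparison in $\phi$, with integer coefficients, as

$$\sum_\chi\big(\alpha_\chi\overleftarrow\#[\chi]+\beta_\chi\overrightarrow\#[\chi]\big)\ge C.\tag{2}$$

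In the one-sided case all $\beta_\chi$ are zero. Let $K\ge1$ bound $\sum_\chi(|\alpha_\chi|+|\beta_\chi|)$ in every comparison. Choose $M$ so that $2^M$ exceeds the number of comparisons.

Let $\pi_n$ list, position by position, the truth values of the monadic predicates of $\phi$ at length $n$. Choose $\xi$ as in Section 3.3. Starting from $\kappa_0=\xi$, make the following definitions.

- $\mathcal F_j$ is the set of functions $\mathbb Z\to\{-K,\dots,K\}$ whose value at $i$ is determined by $\kappa_j(i)$.
- $\kappa_{j+1}(i)$ consists of $\kappa_j(i)$ and the values $S_f(i)$ for all $f\in\mathcal F_j$ with $S_f$ bounded.

By Lemma 3.3(1) and induction, each $\kappa_j$ is local, and $\mathcal F_0\subseteq\dots\subseteq\mathcal F_d$ are finite sets of local functions.

### B.2 A family of strings

We create numbered tiles, each labeled with a symbol. Tiles 1 and 2 have labels $\sigma$ and $\tau$. The subsequent numbers go to groups $d,d-1,\dots,1$, in that order. Group $j$ contains

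- one *fixed* tile for each position of $x_j$ and of $y_j$, labeled with the symbol there;
- $M$ *movable* tiles labeled $a$, for each $a\in A_j$.

Let $R$ be the number of tiles, and apply Lemma 3.4 to $\mathcal F_d$, $K$ and $R$. Tile $t$ with label $a$ stands for the string $a^{n_t}$.

Given a set $U_j$ of movable tiles of group $j$, build $x_j'\in\operatorname{st}(x_j)$ as follows. Replace each position of $x_j$ by its fixed tile. Then insert the tiles of $U_j$, in numerical order, after the first fixed tile with the same label. Such a tile exists by the shield condition. In the two-sided case, build $y_j'$ in the same way, using the movable tiles of group $j$ outside $U_j$. In the one-sided case, discard those tiles and leave $y_j'$ empty.

The *tiled part* of a string is

$$x_1'\cdots x_d'\;z\;y_d'\cdots y_1',$$

where $z$ consists of tiles 1 and 2 in either order.

Fix $n$ and $o$ such that $\xi[1:N_R+|\varrho|]$ occurs in $\pi_n$ starting at position $o+1$. Put $o$ copies of the first symbol of $\lambda$ before the tiled part. In the one-sided case, put $\varrho$ after it. Finally, repeat the last symbol until the length is $n$.

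Every resulting string is a stuttering of $\lambda\sigma\tau\varrho$ or $\lambda\tau\sigma\varrho$. Renumber positions so that the tiled part starts at 1. On the tiled part, the predicates at position $i$ are then given by $\xi(i)$.

We choose $U_1,\dots,U_d$ in turn. Once $U_1,\dots,U_j$ are chosen, let $\mathcal W_j$ be the set of strings that can still be built. In each of them, *window $j$* is the set of positions occupied by $x_{j+1}'\cdots x_d'\,z\,y_d'\cdots y_{j+1}'$.

Across $\mathcal W_j$, window $j$ is preceded by the same string. In the two-sided case it also consists of the same set of tiles and is followed by the same string.

### B.3 Disabling one level at a time

We maintain two properties for every subformula $\psi$ of depth at most $j$.

- **(In)** There is a 0/1-valued function $g_\psi$ such that, for all $w\in\mathcal W_j$ and all $i$ in window $j$, the truth value of $\psi$ at $i$ is $g_\psi(w_i,\kappa_j(i))$.
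- **(Out)** At each position before window $j$, the truth value of $\psi$ is the same for all $w\in\mathcal W_j$. In the two-sided case, this also holds at each position after window $j$.

Both hold for $j=0$. Assume they hold for some $j<d$.

Whatever $U_{j+1}$ is, subformulas of depth at most $j$ keep both properties. Indeed, $\kappa_{j+1}$ determines $\kappa_j$, and the positions newly covered by (Out) now carry fixed symbols, so (In) fixes their truth values. Both properties are preserved by Boolean combinations. It remains to treat each comparison $\psi$ of depth $j+1$, written as in (2).

**Reduction to one counter.** For each counted formula $\chi$ and symbol $a$, the function $i\mapsto g_\chi(a,\kappa_j(i))$ belongs to $\mathcal F_j$. By (T1), the number of positions satisfying $\chi$ in a tile of window $j$ depends only on the tile.

In the two-sided case, this and (Out) show that the total number of positions satisfying $\chi$ is constant on $\mathcal W_j$. Writing $\chi(w,i)$ for the truth value, we have

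$$\overrightarrow\#[\chi]^{w,i}=\text{total}-\overleftarrow\#[\chi]^{w,i}+\chi(w,i).$$

So in both cases there is a constant $C'$ such that, throughout $\mathcal W_j$,

$$w,i\models\psi\iff V(w,i)+\sum_\chi\beta_\chi\,\chi(w,i)\ge C',\qquad V(w,i)=\sum_\chi(\alpha_\chi-\beta_\chi)\overleftarrow\#[\chi]^{w,i}.\tag{3}$$

Within window $j$, reading $a$ at position $i$ adds to $V$ the amount

$$f_a(i)=\sum_\chi(\alpha_\chi-\beta_\chi)\,g_\chi(a,\kappa_j(i)),$$

and $f_a\in\mathcal F_j$. So a tile $t$ labeled $a$ adds $e_t=S_{f_a}(n_t)$. If we choose $U_{j+1}=U$, the value of $V$ just before window $j+1$ is

$$V_0+\sum_{t\in U}e_t.$$

Here $V_0$ accounts for the positions before window $j$ and for the fixed tiles of $x_{j+1}$. Neither $V_0$ nor $C'$ depends on $U$.

**Property (Out).** Fix any $U$. The counts $\overleftarrow\#[\chi]$ are then fixed before window $j+1$. In the two-sided case they are also fixed after it, because the window always holds the same tiles. By (3), $\psi$ satisfies (Out).

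**Property (In), when $S_{f_a}$ is bounded for all $a\in A_{j+1}$.** The tiles in $U$ and in window $j+1$ have labels in $A_{j+1}$, so each adds 0 by (T2). By (T1) and (T2), each such $S_{f_a}$ also vanishes at every tile boundary. At a position $i$ of window $j+1$ carrying $a$, we therefore have

$$V(w,i)=V_0+S_{f_a}(i).$$

This is determined by $a$ and $\kappa_{j+1}(i)$, and so are the values $\chi(w,i)$. By (3), $\psi$ satisfies (In) for every $U$.

**Property (In), when $S_{f_a}$ is unbounded for some $a\in A_{j+1}$.** Let $N\ge1$ be the total length of the tiles numbered before group $j+1$. Window $j+1$ has length at most $N$, so $V$ moves by at most $KN$ within it. The other summand in (3) has absolute value at most $K$. Call $U$ *bad* for $\psi$ if

$$\Big|V_0+\sum_{t\in U}e_t-C'\Big|\le2KN.$$

If $U$ is not bad, then $\psi$ has a single truth value on window $j+1$ across all of $\mathcal W_{j+1}$, and (In) holds.

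Suppose that $U\ne U'$ differ only in tiles labeled $a$, and let $t$ be the largest tile on which they differ. Each tile $s$ has $|e_s|\le Kn_s$. By (T3), the sums over $U$ and $U'$ differ by at least

$$|e_t|-KN_{t-1}>4KN_{t-1}\ge4KN.$$

So $U$ and $U'$ are not both bad. There are $M$ movable tiles labeled $a$, so at most a $2^{-M}$ fraction of all sets $U$ are bad for $\psi$.

There are fewer than $2^M$ comparisons, so some $U$ is bad for none of them. Taking it as $U_{j+1}$ completes the induction.

### B.4 The exchange

The family $\mathcal W_d$ consists of the strings $w$ and $w'$ given by the two orders of tiles 1 and 2. These have the form required by the lemma.

Let $\chi$ be a subformula of depth at most $d$. By (In) and (T1), the number of positions satisfying $\chi$ in each of the two tiles does not depend on their order. This is claim 1.

Claim 2 follows by induction on depth. Atoms agree outside window $d$. Suppose that a counted formula $\chi$ agrees outside window $d$. It has depth at most $d$, so by claim 1 its counts also agree at every position outside that window. ∎

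## C Proof of Lemma 3.6 (Segment Lemma)

We start with an observation. Let $s$ be a $j$-segment inside the $(j-1)$-segment $xsy$. If a symbol occurs in $s$ but not in $x$, then a cut precedes its first occurrence, so it is the first symbol of $s$. In particular, there is at most one such symbol. Likewise, in the two-sided case, a symbol occurring in $s$ but not in $y$ is the last symbol of $s$.

Let $u$ and $v$ have the same set of $d$-types and the same last symbol $c$. Factor them into $d$-segments,

$$u=u^{(1)}\cdots u^{(m)},\qquad v=v^{(1)}\cdots v^{(m)}.$$

Corresponding factors have the same context and the same alphabet. A $d$-context determines all lower contexts, so the factors are grouped into $j$-segments in the same way in $u$ and $v$.

Fix $i\in[m]$, and for $z\in\{u^{(i)},v^{(i)}\}$ put

$$h(z)=v^{(1)}\cdots v^{(i-1)}\;z\;u^{(i+1)}\cdots u^{(m)}.$$

Let $s_j(z)$ be the product of those factors of $h(z)$ whose indices belong to the $j$-segment containing index $i$. Then

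$$s_d(z)=z,\qquad s_0(z)=h(z),\qquad s_{j-1}(z)=x_j\,s_j(z)\,y_j,$$

where $x_j$ and $y_j$ do not depend on $z$. The alphabets of $x_j$, $s_j(z)$ and $y_j$ equal those of the corresponding parts of $u$, and of $v$.

If some symbol occurs in $s_j(z)$ but not in $x_j$, let $x_j'$ be $x_j$ followed by that symbol. Otherwise let $x_j'=x_j$. By the observation, the added symbol begins the corresponding $j$-segment in both $u$ and $v$, so it begins $s_j(z)$. Hence, for both values of $z$,

$$x_j'\,s_j(z)\approx x_j\,s_j(z)\qquad\text{and}\qquad\operatorname{alph}(s_j(z))\subseteq\operatorname{alph}(x_j').$$

In the two-sided case, define $y_j'$ symmetrically. In the one-sided case, let $y_j'=y_j$. Downward induction on $j$ gives

$$x_{j+1}'\cdots x_d'\;z\;y_d'\cdots y_{j+1}'\approx s_j(z).$$

Put $\lambda=x_1'\cdots x_d'$ and $\varrho=y_d'\cdots y_1'$, so that $\lambda z\varrho\approx h(z)$. In the two-sided case, the last two displays show that $(\lambda,\varrho)$ is a $d$-shield for $\operatorname{alph}(z)$. In the one-sided case, they show that $(\lambda,\varrho c)$ is one.

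Taking $v=u$ proves part 1, since $uc\approx u$.

For part 2 in the two-sided case, Lemma 3.2 shows that $h(u^{(i)})\in L\iff h(v^{(i)})\in L$. Chaining these equivalences for $i=1,\dots,m$ connects $u$ to $v$. In the one-sided case, the same chain with $c$ appended connects $uc\approx u$ to $vc\approx v$. ∎

## D Proof of Theorem 3.8 (Real Relations)

The real exponential field is o-minimal (Wilkie, 1996). We use the resulting *uniform finiteness* property: in a definable family of subsets of $\mathbb R$, the number of boundary points is bounded independently of the parameters (van den Dries, 1998, Ch. 3). The use of o-minimality to remove arithmetic from invariant queries goes back to Benedikt et al. (1998).

**Lemma D.1.** *For any finite collection of real relations $D(\vec c,\vec x)$ with $\vec x\in\mathbb R^s$, there is an $M$ with the following property. Given any $\vec c$ and any $M$ pairwise disjoint closed intervals on each of the $s$ axes, one can choose an interval on each axis so that every $D(\vec c,\cdot)$ is constant on their product.*

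*Proof.* We use induction on $s$, the case $s=0$ being trivial. By uniform finiteness, there is a $B$ such that, for fixed $\vec c,x_1,\dots,x_{s-1}$, the relations together have at most $B$ boundary points on the last axis. So among disjoint closed intervals $J_1,\dots,J_{B+1}$ there is one on which all of them are constant.

For each $e\in[B+1]$ and each assignment of truth values to the relations, consider the statement "this assignment holds for all $x_s\in J_e$". It is a real relation in $x_1,\dots,x_{s-1}$, with $\vec c$ and the interval endpoints as parameters. Apply the induction hypothesis to these statements, taking $M\ge B+1$.

We obtain a box on which each statement is constant. At any point of the box some statement is true, so that statement is true on the whole box. The product of the box with the corresponding $J_e$ is as required. ∎

Only Lemma 3.5 needs a new proof. Follow Appendix B with every $\kappa_j$ constant, with $n_t=2^t$, and with $M$ chosen below. Property (In) now says that the truth value in the window depends only on the current symbol. So the contribution of a tile to each count still depends only on the tile. The arguments for (Out) and for the final exchange go through as before.

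It remains to choose $U_{j+1}$ so that (In) holds for the real relations of depth $j+1$. For $i$ in window $j+1$, let $\vec x\in\mathbb R^{A_{j+1}}$ list the number of occurrences of each symbol of $A_{j+1}$ up to position $i$. The counts of the other symbols there do not depend on $i$ or on $U_{j+1}$.

By (In) and (Out) at level $j$, and by the constancy of totals in the two-sided case, each counting term at $i$ is an affine function of $\vec x$ once $w_i$ is given. Its coefficients do not depend on $U_{j+1}$. Treating these coefficients as parameters, we obtain one real relation $D(\vec c,\vec x)$ for each relation of depth $j+1$ in $\phi$ and each value of $w_i$. These relations depend only on $\phi$ and the shield, so we can fix $M$ in advance by Lemma D.1.

Let $N$ be as in Appendix B.3. Placing the first $m\in[M]$ movable tiles labeled $a$ into $U_{j+1}$ confines the coordinate $x_a$, throughout window $j+1$, to an interval $[b_{a,m},b_{a,m}+N]$. These $M$ intervals are disjoint, because each movable tile of group $j+1$ is longer than $N$.

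Lemma D.1 selects an $m$ for each $a$ so that all the relations are constant on the resulting box. Their truth values in window $j+1$ then depend only on $w_i$, which is (In). ∎
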